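# Exact Maxwell Networks in Heterogeneous and Conducting Media: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

FLASH-MAX is a shallow network whose neurons solve the vacuum Maxwell equations exactly and approximate every solution. We determine all real-analytic isotropic media, with variable permittivity, permeability and conductivity, in which such a network exists locally. The phase and amplitude of a neuron may be arbitrary smooth functions of space and time. The optical metric must have constant curvature, and the admittance must belong to one of three explicit families. These include layered media with constant wave speed and arbitrary impedance profile, as well as media in which a material gradient offsets conduction. Among non-magnetic media there are exactly two possibilities, up to units and rigid motions: the homogeneous lossless medium and one graded conducting half-space. For the latter we give universal exact neurons in closed form.

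## 1 Introduction

An electromagnetic field can be recovered from few measurements when the model contains only physical fields. DeGenaro et al. [1] realize this idea with FLASH-MAX, a shallow network in which every neuron is a plane-wave solution of Maxwell's equations. They prove that the model is universal and observe that it trains in seconds. Their construction assumes a homogeneous lossless medium, and they list heterogeneity and conductivity among the effects for which new exact parametrizations are needed. Both effects are present in applications such as subsurface exploration and tomography.

We ask when these parametrizations exist. We keep the defining property of the architecture: *a neuron is an amplitude times an activation of a phase, and it stays exact when its weight and bias are trained*. Everything else is left free, including the shape of the wavefronts.

One might expect that only the vacuum, written in curved coordinates, has enough such neurons, because impedance gradients cause reflections and conduction distorts pulses. This is false for two reasons. Waves that travel along layers are not reflected, and they turn out to approximate all other fields. In addition, a suitably curved wavefront can cancel the distortion due to loss. We prove that these two mechanisms account for every universal medium. Our results are:

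- A necessary and sufficient condition on an isotropic medium for exact networks to be locally universal (Theorem 1).
- Universal exact networks for infinite-dimensional families of heterogeneous media, and for conducting media (Propositions 5 and 6).
- A rigidity theorem for non-magnetic media, with closed-form neurons for its single exception (Theorem 2 and Section 4).

## 2 Method

The balance between loss and heterogeneity is already visible in one dimension:
$$\varepsilon\partial_tE+\gamma E=-\partial_zH,\qquad \mu\partial_tH=-\partial_zE .$$
Insert $(E,H)=(e(z),h(z))\,\sigma(S(z)-t)$ and compare the coefficients of $\sigma'$ and $\sigma$. For $S'>0$ we find $S'=\sqrt{\varepsilon\mu}$, a constant $e$, and
$$\big(\sqrt{\varepsilon/\mu}\,\big)'=-\gamma .$$
Exactness is therefore a condition on the medium. In three dimensions the curvature of the wavefront enters this balance, and the balance must hold for enough wavefronts to give universality.

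Let $\Omega\subset\mathbb R^3$ be open and connected, with points $\mathbf x=(x,y,z)$. Let $\varepsilon,\mu>0$ and $\gamma\ge0$ be smooth functions on $\Omega$. We consider
$$\varepsilon\partial_t\mathbf E+\gamma\mathbf E=\operatorname{curl}\mathbf H,\qquad \mu\partial_t\mathbf H=-\operatorname{curl}\mathbf E. \tag{MAX}$$
A *field* is a smooth solution with $\operatorname{div}(\varepsilon\mathbf E)=\operatorname{div}(\mu\mathbf H)=0$ at $t=0$. Fix a continuous non-polynomial activation $\sigma$.

1. An *exact neuron* on a spacetime domain $U$ consists of smooth maps $\phi:\overline U\to\mathbb R$ and $\mathbf p:\overline U\to\mathbb R^6$, with $d\phi$ nowhere zero, such that $\mathbf p\,\sigma(w\phi+b)$ solves (MAX) in distributions for all $w,b\in\mathbb R$.
2. An *exact network* is a finite sum $\sum_i\mathbf p_i\,\sigma(w_i\phi_i+b_i)$ of exact neurons. In FLASH-MAX, $\phi_i$ is linear and $\mathbf p_i$ is constant.
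3. The medium is *universal at* $\mathbf x_0$ if there are cylinders $U\subset U'\Subset\mathbb R\times\Omega$ centered at $(0,\mathbf x_0)$ such that every field on $U'$ is an $L^2(U)$-limit of exact networks on $U$.

We impose no divergence conditions on neurons, which strengthens the negative results. The neurons that we construct satisfy them.

The answer is expressed through the optical metric, the admittance and the loss rate:
$$g=\varepsilon\mu\,|d\mathbf x|^2,\qquad \lambda=\sqrt{\varepsilon/\mu},\qquad \nu=\gamma/\varepsilon .$$
When $g$ has constant curvature $K$, call a function $A$ *linear* if $\operatorname{Hess}_gA=-KAg$. For $K=0$ these are the affine functions in flat coordinates. Otherwise they are the ambient linear coordinates of the sphere or hyperboloid. Their zero sets are totally geodesic planes.

**Theorem 1 (Classification of universal media).** *Let $\varepsilon,\mu,\gamma$ be real-analytic. The following are equivalent.*

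*(i) The medium is universal at some point.*

*(ii) The medium is universal at every point.*

*(iii) The metric $g$ has constant curvature $K$, the rate $\nu$ is constant, and near every point one of the following holds.*

- ***Type I:*** *$\nu=0$ and $\lambda=f(A/B)$, where $A,B$ are linearly independent linear functions, $B\neq0$, and the profile $f>0$ is arbitrary.*
- ***Type II:*** *$\nu>0$, $K=0$, and $\log\lambda$ is linear with $|d\log\lambda|_g>\nu$.*
- ***Type III:*** *$\nu>0$, $K=-k^2$ with $k>0$, and $\lambda=A^{\pm\nu/k}$ for a linear function $A>0$, where $|dA|_g>kA$ or $\nu=k$.*

*For smooth coefficients, (iii) still implies (ii). Conversely, universality at a point implies that $K$ and $\nu$ are constant on a neighborhood of that point and that (iii) holds on a dense open subset of this neighborhood.*

Most materials are non-magnetic, and then the list is very short.

**Theorem 2 (Non-magnetic media).** *Let $\mu$ be constant and $\varepsilon,\gamma$ smooth. The medium is universal at every point if and only if either $\varepsilon$ is constant and $\gamma=0$, or, after a rigid motion, $\Omega\subset\{z>0\}$ and*
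$$\varepsilon=\frac1{\mu k^2z^2},\qquad \gamma=k\varepsilon\qquad\text{for some }k>0 .$$

The main difficulty is that density is a weak hypothesis. It bounds no coefficients, and it need not provide a neuron in every direction. We extract information from it by counting derivatives. Taylor polynomials of degree $j$ of fields span at least of order $j^3$ dimensions, whereas small families of neurons supply only $O(j^2)$. Large families force polynomial identities on the curvature of $g$ and the derivatives of $\lambda$, which we solve. Appendices A–D contain the proofs.

## 3 Related Work

**Exact model classes.** Gaussian process priors [2], wave varieties [3] and FLASH-MAX [1] are built from the characteristic variety of a constant-coefficient system. For variable coefficients, generalized plane waves [4] solve the equation to high order at a point. Theorem 1 determines when an exact class with the structure of FLASH-MAX is available.

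**Undistorted waves.** An exact neuron is a relatively undistorted progressing wave in the terminology of Courant and Hilbert [5, Ch. VI]. Friedlander [6] studied these for the constant-coefficient scalar wave equation and found Dupin cyclides among their fronts. Baum and Stone [7] design heterogeneous lenses that carry a prescribed transient wave without distortion, and Philbin [8] constructs media in which geometrical optics is exact for particular waves. These designs fit a medium to a wave. We are not aware of an earlier classification of the media in which such waves are complete.

**Null fields.** Robinson [9] related null Maxwell fields to shear-free ray congruences, and Sachs's optical equations [10] tie these congruences to the Weyl tensor. This theory suggests Theorem 1 when $\lambda$ is constant and $\gamma=0$. In general the rays of an exact neuron have nonzero shear.

**Integral geometry.** Proposition 5 uses a theorem of Salo and Uhlmann [11]. The reduction to an attenuated ray transform on a product manifold resembles the one used for the Calderón problem in [12]. Proposition 6 adapts Beylkin's approximate inversion of generalized Radon transforms [13].

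## 4 Examples

Neurons of the form $(\mathbf e,\mathbf h)(\mathbf x)\,\sigma(w(S(\mathbf x)-t)+b)$ are exact precisely when
$$\varepsilon\mathbf e=\mathbf h\times\nabla S,\qquad \mu\mathbf h=\nabla S\times\mathbf e,\qquad \operatorname{curl}\mathbf e=0,\qquad \operatorname{curl}\mathbf h=\gamma\mathbf e. \tag{1}$$
The table applies Theorems 1 and 2 to several media, with $\gamma=0$ unless stated.

| Medium | Coefficients | Universal? |
|---|---|---|
| Homogeneous conductor | $\varepsilon,\mu,\gamma>0$ constant | no |
| Luneburg lens | $\varepsilon=2-\lvert\mathbf x\rvert^2$, $\mu=1$ | no |
| Fish-eye lens | $\varepsilon=4(1+\lvert\mathbf x\rvert^2)^{-2}$, $\mu=1$ | no |
| Matched fish-eye lens | $\varepsilon=\mu=2(1+\lvert\mathbf x\rvert^2)^{-1}$ | yes (I) |
| Layers | $\varepsilon=1/\mu=\lambda(z)$ | yes (I) |
| Wedge | $\varepsilon=1/\mu=f(y/x)$ | yes (I) |
| Exponential conductor | $\varepsilon=1/\mu=e^{cz}$, $\gamma=\nu\varepsilon>0$ | iff $\lvert c\rvert>\nu$ (II) |
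| Graded conductor | $\varepsilon=z^{-2}$, $\mu=1$, $\gamma=\nu\varepsilon$ | iff $\nu=1$ (III) |

**Layers.** Let $\omega,\omega^\perp$ be orthonormal horizontal vectors, and let $f$ solve $(\lambda f')'+m^2\lambda f=0$. Then
$$S=\omega\cdot\mathbf x,\qquad \mathbf e=\nabla\big(f(z)e^{m\omega^\perp\cdot\mathbf x}\big),\qquad \mathbf h=\lambda\,\omega\times\mathbf e$$
solves (1). All these neurons travel horizontally. Nevertheless, the proof of Proposition 5 shows that they approximate every global field on every bounded domain, including fields that cross the layers and are reflected many times.

**The graded conductor.** Let $\varepsilon=\gamma=z^{-2}$ and $\mu=1$. Choose a point $\mathbf c$ in the plane $z=0$ and a horizontal unit vector $\omega$, and put $r=|\mathbf x-\mathbf c|$. Then
$$S=\log\frac{z}{r-\omega\cdot(\mathbf x-\mathbf c)},\qquad \mathbf e=\nabla r,\qquad \mathbf h=\nabla S\times\nabla r \tag{2}$$
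solves (1). Indeed, $S$ is homogeneous of degree zero about $\mathbf c$, and $|\nabla S|^2=-\Delta S=z^{-2}$. Hence $\nabla S\cdot\mathbf e=0$ and $\operatorname{curl}\mathbf h=-(\Delta S)\nabla r=\gamma\mathbf e$. Appendix D shows that these neurons alone are locally universal.

**Limitations.** Theorem 1 is local. It concerns neurons with one phase and one term, so it does not exclude exact units that combine several phases or derivatives of $\sigma$. We do not classify birefringent, dispersive or discontinuous media, and we make no claim about training.

## 5 Conclusions

Exact-neuron networks extend to heterogeneous and conducting media, and in the real-analytic isotropic case Theorem 1 lists all such extensions. The list supplies new exact model classes. It also shows that for ordinary graded dielectrics no choice of phases and amplitudes is both exact and universal. In those media one must use more elaborate units or accept a residual.

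## A Geometry of Exact Neurons

The functions $\sigma(w\,\cdot+b)$ span a dense subspace of $C(\mathbb R)$ [14]. We may therefore replace them by arbitrary smooth profiles $\psi$, both in the definition of exactness and in that of universality.

From now on $\nabla$ refers to $g$. We put
$$\ell=\log\lambda,\qquad \hat g=g-dt^2,\qquad \Lambda=\lambda e^{\nu t},$$
where $\Lambda$ is used only when $\nu$ is constant.

A *wave* is a smooth local solution $(S,\mathbf p)$ of (1), where $\mathbf p=(\mathbf e,\mathbf h)$. Regard $\mathbf e,\mathbf h$ as 1-forms. Where $\mathbf p\ne0$, the first two equations of (1) say that
$$\mathbf e=e^{-u}\theta^1,\qquad \mathbf h=\lambda e^{-u}\theta^2,\qquad dS=\theta^3$$
for a function $u$ and an oriented $g$-orthonormal coframe. The dual frame $(X_1,X_2,X_3)$ is the *frame* of the wave. We write $\ell_i=d\ell(X_i)$, and use subscripts likewise for other differentials and tensors. The symbol $K_{ij}$ denotes sectional curvature.

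**Lemma 3.** *The last two equations of (1) hold if and only if there are functions $\kappa_1,\kappa_2,q_1,q_2$ such that, for $\{i,j\}=\{1,2\}$,*
$$\nabla_{X_3}X_i=0,\qquad \nabla_{X_i}X_3=\kappa_iX_i,\qquad \nabla_{X_i}X_j=q_iX_i, \tag{3}$$
$$\kappa_1-\kappa_2=s:=\ell_3+\nu,\qquad du=(q_2+\ell_1)\theta^1+q_1\theta^2+\kappa_1\theta^3. \tag{4}$$
*In that case $d\nu(X_1)=0$ and*
$$X_3\kappa_i+\kappa_i^2=-K_{i3},\qquad \mathrm{Ric}_{12}=0, \tag{5}$$
$$X_j\kappa_i+(\kappa_i-\kappa_j)q_i=X_3q_i+\kappa_iq_i=-\mathrm{Ric}_{j3}, \tag{6}$$
$$X_2q_1+q_1^2+X_1q_2+q_2^2+\kappa_1\kappa_2=-K_{12}. \tag{7}$$

*Proof.* The two equations read $d\mathbf e=0$ and $d\mathbf h=\nu\,\mathbf h\wedge dS$. Equivalently,
$$d\theta^1=du\wedge\theta^1,\qquad d\theta^2=(du-d\ell-\nu\theta^3)\wedge\theta^2 .$$
With the coefficients defined by (4), this is $d\theta^i=(q_i\theta^j+\kappa_i\theta^3)\wedge\theta^i$. Together with $d\theta^3=0$, it says that the metric connection (3) is torsion-free.

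Differentiating the equation for $\mathbf h$ gives $d\nu\wedge\mathbf h\wedge dS=0$, so $d\nu(X_1)=0$. Equations (5)–(7) list the components of the curvature of (3), computed with $[X_1,X_2]=q_1X_1-q_2X_2$ and $[X_i,X_3]=\kappa_iX_i$. ∎

Call a wave *umbilic* if $s\equiv0$, and *sheared* if $s\ne0$.

**A polynomial identity.** Let $\nu$ be constant. Regard $s=d\ell(\xi)+\nu$ as a function on the unit sphere bundle, and let a prime denote differentiation along the geodesic flow. Let $\Delta(\xi)$ be the squared difference of the eigenvalues of $\mathrm{Ric}$ restricted to $\xi^\perp$. It is an even polynomial in $\xi$.

Along a wave we have $\Delta(X_3)=D^2$, where $D=\mathrm{Ric}_{22}-\mathrm{Ric}_{11}$. The difference of the two Riccati equations in (5) is
$$s(\kappa_1+\kappa_2)=D-s'. \tag{8}$$
Define the following polynomials in $\xi$:
$$\mathcal P=3s'^2-2ss''+\Delta+s^4+2s^2\,\mathrm{Ric}(\xi,\xi),\qquad \mathcal Q=s\Delta'-4s'\Delta .$$
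For a sheared wave, substituting (8) into the sum of the Riccati equations gives, at $\xi=X_3$,
$$\mathcal P+2sD'-4s'D=0,\qquad\text{and hence}\qquad D\mathcal P+\mathcal Q=0. \tag{9}$$

**The conformal model.** Suppose that $g$ has constant curvature. Rescale time so that $K\in\{0,\pm1\}$. On a simply connected set, let $\mathcal L$ be the six-dimensional space spanned by the linear functions together with

- $\cos t$ and $\sin t$, if $K=1$;
- $t$ and $|\mathbf x|^2-t^2$ in flat coordinates, if $K=0$;
- $e^t$ and $e^{-t}$, if $K=-1$.

We call its elements *forms*. Each form satisfies
$$\operatorname{Hess}_{\hat g}A=m_A\hat g-KA\,dt^2 \tag{10}$$
for some function $m_A$. The expression
$$\langle A,B\rangle=\hat g(dA,dB)-Am_B-Bm_A-KAB$$
is constant and has signature $(4,2)$. For $K=-1$, the forms $e^{\pm t}$ are orthogonal to all linear functions, and $\langle e^t,e^{-t}\rangle=2$.

Evaluation defines the classical immersion $Z$ of spacetime into the null cone of $\mathcal L\cong\mathbb R^{4,2}$, with $A=\langle A,Z\rangle$. Light rays become projective lines. Rescaling $Z$ gives conformal Minkowski coordinates, in which the forms are the functions whose Hessian is a multiple of the metric. A connected, totally umbilic, timelike hypersurface lies in the zero set of a form [15, Ch. 4].

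**Lemma 4.** *Let $K,\nu$ be constant, and let $\Lambda=A/B$ near $(0,\mathbf x_0)$ for positive forms $A,B$.*

*(a) If $\langle A,B\rangle=0$, there is a smooth family of waves near $\mathbf x_0$, indexed by their frames at $\mathbf x_0$, which range over all of $SO(3)$.*

*(b) If a sheared wave exists at $\mathbf x_0$, then $\langle A,B\rangle=0$. Up to adding a constant to $S$ and scaling $\mathbf p$, that wave belongs to the family in (a).*

*Proof.* On the bundle of triples $(t,\mathbf x,\text{frame})$, set
$$\kappa_1=\frac{A_t+A_3}{A},\qquad \kappa_2=\frac{B_t+B_3}{B},\qquad q_1=\frac{A_2}{A},\qquad q_2=\frac{B_1}{B}. \tag{11}$$
Lift $X_1,X_2,X_3$ to this bundle by turning the frame according to (3) and setting $X_1t=X_2t=0$, $X_3t=1$. From (10),
$$X_3\kappa_i=-\kappa_i^2-K,\qquad X_j\kappa_i=(\kappa_j-\kappa_i)q_i,\qquad X_3q_i=-\kappa_iq_i,$$
$$X_2q_1+q_1^2=\frac{m_A-q_2A_1-\kappa_2A_3}{A},\qquad X_1q_2+q_2^2=\frac{m_B-q_1B_2-\kappa_1B_3}{B}.$$
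Thus (5) and (6) hold, and the left side of (7) equals $-K-\langle A,B\rangle/(AB)$.

Equations (5)–(7) are the Frobenius conditions for the lifted fields. If $\langle A,B\rangle=0$, there is therefore an integral manifold through each frame over $(0,\mathbf x_0)$. On it, $t=S(\mathbf x)$ with $dS=\theta^3$, and $u=\log A(S,\mathbf x)$ satisfies (4). Lemma 3 gives a wave. Compactness of $SO(3)$ gives a common domain, which proves (a).

For (b), normalize $S(\mathbf x_0)=0$. The coefficients $\kappa_i$ of a sheared wave are determined by (4) and (8). The functions $\kappa_i$ in (11), evaluated at $t=S$, obey the same two equations, so the coefficients agree. Then (6) identifies $q_1,q_2$, and (7) gives $\langle A,B\rangle=0$. ∎

## B Proof of Necessity

Assume universality with $U=(-T,T)\times V$, where $V$ is a ball. We show that $\nu$ and $K$ are constant on $V$, and that one of Types I–III holds near each point of a dense open subset.

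Our test fields have initial data $(\varepsilon^{-1}\operatorname{curl}\mathbf a,\ \mu^{-1}\operatorname{curl}\mathbf a')$ with $\mathbf a,\mathbf a'\in C_c^\infty$. They exist on $U'$ after the medium is extended to $\mathbb R^3$. We will use the formal Cauchy–Kovalevskaya theorem: a scalar-valued linear differential operator whose principal symbol is not identically zero at a point is onto the jets of every order at that point.

*Step 1. Neurons decompose into waves, and $\nu$ is constant.*

Let $(\mathbf E,\mathbf H)=\mathbf p\,\psi(\phi)$ be exact for all $\psi$. The coefficient of $\psi'$ in (MAX) shows that wherever $\mathbf p\neq0$, either $d\phi$ is $\hat g$-null, or $\phi_t=0$ and both components of $\mathbf p$ are normal to the spatial level surface of $\phi$.

Near a point with $\phi_t=0$, only the second alternative can occur. On $\{\mathbf p\ne0\}$, the left sides of (MAX) are then normal to this surface and the right sides are tangent to it. Both vanish, and by continuity
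$$(\partial_t+\nu)\mathbf E=\partial_t\mathbf H=0$$
throughout a neighborhood of the point.

In a box where $\phi_t\neq0$, write the level set $\phi=b$ as $t=S_b(\mathbf x)$, and let $\mathbf p_b$ be the restriction of $\mathbf p/|\phi_t|$ to it. Letting $\psi$ tend to a point mass shows that $\mathbf p_b\,\delta(t-S_b)$ solves (MAX). Hence $(S_b,\mathbf p_b)$ is a wave. By Lemma 3, $\nabla\nu\cdot\mathbf E=0$ in the box.

In both cases $\nabla\nu\cdot\operatorname{curl}\mathbf H=0$. This equation passes to $L^2$-limits. At a point with $\nabla\nu\neq0$, some test field violates it. So $\nu$ is constant.

*Step 2. Waves generate all jets.*

By separability, countably many neurons suffice for universality. Let $\mathcal W$ be the countable family of waves $(S_b,\mathbf p_b)$ obtained from them using rational boxes and rational $b$.

For a solution $\mathbf u$ of (MAX) and $\chi\in C_c^\infty(-T,T)$, put
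$$\mathbf v=\partial_t(\partial_t+\nu)\mathbf u,\qquad \mathbf v^\chi=\int\mathbf v\,\chi\,dt .$$
Then $\mathbf v$ solves (MAX) and satisfies both divergence constraints at all times. The curls of the components of $\mathbf v^\chi$ are expressed through $\mathbf v^\chi$ and $\mathbf v^{\chi'}$. Iterated interior div–curl estimates therefore bound every local $C^j$ norm of $\mathbf v^\chi$ by a multiple of $\|\mathbf u\|_{L^2(U)}$.

For a neuron, split $\chi$ by a partition of unity. By Step 1, each piece of $\mathbf v^\chi$ either vanishes near a given point $\mathbf x_0$ or has the form
$$\int\psi(b)\,\mathbf p_b\,(\chi''-\nu\chi')(S_b)\,db .$$
Its $j$-jet at $\mathbf x_0$ thus lies in the span of the $j$-jets of $\mathbf p\,\psi(S)$, with $(S,\mathbf p)\in\mathcal W$ and $\psi$ arbitrary. This span is finite-dimensional, hence closed. Passing to limits and letting $\chi$ tend to a point mass, we find that it contains the $j$-jet of $\mathbf v(0,\cdot)$ for every test field.

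Let $n$ be a nonvanishing vector field near $\mathbf x_0$. The $n$-component of the electric part of $\mathbf v(0,\cdot)$ is a third-order operator applied to $\mathbf a$. Its symbol is a nonzero multiple of $|\xi|^2n\cdot(\xi\times\mathbf a)$. Consequently,
$$\text{the } j\text{-jets of }(n\cdot\mathbf e)\,\psi(S),\ (S,\mathbf p)\in\mathcal W,\text{ span all }\tbinom{j+3}{3}\text{ dimensions.} \tag{12}$$
The same holds for $\mathbf h$.

*Step 3. A dichotomy at generic points.*

Trivialize the sphere bundle by an orthonormal frame, and let $\mathcal R$ range over finite products of the three rotation fields of $S^2$. Consider the function $|\nabla\ell|^2-\nu^2$ and, for each wave in $\mathcal W$, the functions $|\mathbf p|^2$, $s$ and $(\mathcal R\mathcal P)(\mathbf x,X_3)$. The last two are defined where $\mathbf p\neq0$.

Call $\mathbf x_0$ *generic* if each of these functions that vanishes at $\mathbf x_0$ vanishes nearby. By Baire's theorem, generic points are dense. Near a generic point, every wave of $\mathcal W$ defined there is zero, umbilic or sheared.

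We claim that, among the waves with $n\cdot\mathbf e\not\equiv0$ near a generic $\mathbf x_0$, at least one of the following holds:

- **(A)** the umbilic waves have infinitely many different germs $dS$;
- **(B)** the frames at $\mathbf x_0$ of the sheared waves lie in no algebraic subset of $SO(3)$ of dimension at most one.

The same claim holds with $\mathbf h$ in place of $\mathbf e$.

First fix $dS$. We have $\mathbf e=d\alpha$ with $\alpha$ constant along the rays. On a level surface of $S$, the function $\alpha$ solves the elliptic equation $\operatorname{div}(\lambda\nabla\alpha)=0$ in two variables. The $j$-jets of $\mathbf p$ therefore span $O(j)$ dimensions, and those of $\mathbf p\,\psi(S)$ span $O(j^2)$.

Next consider sheared waves. By (4) and (8), $\kappa_1,\kappa_2$ are polynomials in the frame and $1/s$, with coefficients smooth in $\mathbf x$. By (6), so are $q_1,q_2$. Here one must check that no $q$ occurs in $X_j\kappa_i$. It could enter only through the derivative of $D$ under rotation about $X_3$, and this derivative is a multiple of $\mathrm{Ric}_{12}=0$.

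Equations (3) and (4) now express the derivatives of the frame, of $1/s$ and of $u$ as polynomials of fixed degree in the frame and $1/s$. By induction, the $j$-jet of $\mathbf p\,\psi(S)$ at $\mathbf x_0$ has the form
$$e^{-u}s^{-Cj}\sum_{i\le j}\psi^{(i)}(S)\,R_{ij}(\text{frame}),$$
where the $R_{ij}$ are vector-valued polynomials of degree $O(j)$ that do not depend on the wave. On a fixed algebraic curve, scalar polynomials of degree $O(j)$ form a space of dimension $O(j)$. So sheared waves with frames on such a curve also span $O(j^2)$ dimensions.

If both (A) and (B) failed, these two counts would contradict (12).

*Step 4. The optical metric has constant curvature.*

Suppose that $\mathrm{Ric}$ is not a multiple of $g$ on an open set $O$. Shrink $O$ so that the multiplicities of its eigenvalues $r_1\le r_2\le r_3$ are constant.

We have $\Delta(\xi)=0$ exactly when $\mathrm{Ric}-r_2g$ vanishes on $\xi^\perp$. The unit zeros of $\Delta$ therefore form two or four smooth vector fields. An umbilic wave has $D=0$ by (8), so its $X_3$ is one of these fields. Thus (A) fails, and (B) holds at every generic point of $O$.

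Over each direction with $\Delta\neq0$ there are only finitely many frames with $\mathrm{Ric}_{12}=0$. Hence the directions $X_3$ of the waves in (B) are Zariski dense in $S^2$. We claim that $\mathcal P=\mathcal Q=0$ at such a point.

- *The eigenvalues are distinct.* By (9), $\mathcal Q^2=\Delta\mathcal P^2$ on $S^2$. At a zero of $\Delta$, the pair $(\mathrm{Ric}_{13},\mathrm{Ric}_{23})$ is nonzero, since otherwise an eigenvalue would be double. Moving $\xi$ by $v$ changes $\mathrm{Ric}_{ij}$ to first order by $-v_i\mathrm{Ric}_{j3}-v_j\mathrm{Ric}_{i3}$, whose trace-free part is nonzero for $v\ne0$. So the leading Taylor term of $\Delta$ is a positive definite binary quadratic form, which is irreducible over $\mathbb R$. Comparing its multiplicity in the leading terms of $\mathcal Q^2$ and $\Delta\mathcal P^2$ forces $\mathcal P=\mathcal Q=0$.

- *Two eigenvalues coincide.* Write $\mathrm{Ric}=rg+c\,n\otimes n$ with $|n|=1$ and $c\neq0$. Then $\mathrm{Ric}_{12}=0$ means $n_1n_2=0$. If $n\cdot\mathbf e\not\equiv0$, then $D=-c(1-n_3^2)$ at $\mathbf x_0$, by continuity. If $n\cdot\mathbf h\not\equiv0$, then $D=c(1-n_3^2)$. Applying Step 3 to both components, (9) gives $\mathcal Q=\pm c(1-n_3^2)\mathcal P$ on $S^2$ with both signs. Again $\mathcal P=\mathcal Q=0$.

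By continuity, $\mathcal P=\mathcal Q=0$ throughout $O$.

Suppose $\nu=0$. Then $s$ vanishes on a great circle at least, and there $\mathcal P=3s'^2+\Delta$. This would give $\Delta$ infinitely many zeros, which is impossible.

Suppose $\nu>0$. The odd part of $\mathcal Q$ in $\xi$ is $\nu\Delta'$, so $\Delta'=0$. Then $\mathcal Q=0$ gives $s'=0$, which means that $\nabla\ell$ is parallel.

If $\nabla\ell\neq0$, take $\xi$ in its direction. Then $\mathrm{Ric}(\xi,\xi)=0$ and $\mathcal P\ge s^4>0$, a contradiction. If $\nabla\ell=0$, then $\Delta=-\nu^4-2\nu^2\mathrm{Ric}(\xi,\xi)$ is at most quadratic. But on the great circle through the extreme eigenvectors,
$$\Delta=(r_2-r_1\sin^2\vartheta-r_3\cos^2\vartheta)^2,$$
which contains a nonzero multiple of $\cos4\vartheta$. This is again a contradiction.

Thus $g$ is Einstein. In dimension three it then has constant curvature on $V$.

Now let $O\subset V$ be any nonempty open set. If $d\Lambda\equiv0$ over $O$, the medium is of Type I there. Otherwise, shrink $O$ so that $d\Lambda\ne0$.

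*Step 5. If (A) holds at a generic point of $O$, then $\Lambda$ is locally a function of a ratio of two forms, and $|\nabla\ell|>\nu$.*

An umbilic wave satisfies $\ell_3=-\nu$. If $|\nabla\ell|\le\nu$ near $\mathbf x_0$, at most one germ $dS$ does so. By genericity, $|\nabla\ell|>\nu$ at $\mathbf x_0$, so the level sets of $\Lambda$ are timelike.

Put $v=\partial_t+X_3$ and $\kappa=\kappa_1=\kappa_2$. The vector $N=\partial_vZ-\kappa Z$ is null. By (5), (6) and (10),
$$X_1N=X_2N=0,\qquad \partial_vN=-\kappa N .$$
So on each front $t=S+\tau$, all rays lie on projective lines through one *vertex* $[N]$, and the front lies in the zero set of $N$.

Differentiating $s=0$ gives $\operatorname{Hess}\ell(X_3,X_i)+\kappa\ell_i=0$ for $i=1,2$. Since $(\ell_1,\ell_2)\ne0$, the direction $X_3(\mathbf x_0)$ determines $\kappa$, hence the vertex, hence $dS$. We can therefore choose five umbilic waves with distinct directions near $\mathbf x_0$, normalized by $S(\mathbf x_0)=0$.

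The function $\Lambda$ is constant along their rays. At every nearby point, the second fundamental form of the level set of $\Lambda$ thus vanishes on five distinct null lines. Five points determine a nondegenerate conic, so the level set is totally umbilic. Hence $\{\Lambda=c\}$ is locally the zero set of a form $C(c)$, which depends smoothly on $c$.

On each front, $\Lambda$ has nonzero differential, because $d\Lambda$ is not null. So for $c$ near $\Lambda(0,\mathbf x_0)$ and small $\tau$, the level set contains a ray of that front. It follows that $C(c)$ is orthogonal to its vertex.

Three of the vertices with $\tau=0$ are linearly independent, since their rays are three distinct null directions. All three are orthogonal to $Z(0,\mathbf x_0)$. A vertex with small $\tau\neq0$ is not orthogonal to $Z(0,\mathbf x_0)$, since $\langle N,\partial_tZ\rangle=-1$. The vertices therefore span at least four dimensions. All $C(c)$ lie in one plane $\Pi=\operatorname{span}(A,B)$, and $\Lambda$ is a function of $A/B$.

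*Step 6. If (A) holds at no generic point of $O$, then locally $\Lambda=A/B$ with $\langle A,B\rangle=0$.*

Now (B) holds at each generic $\mathbf x_0\in O$. Since $D=0$, every sheared wave satisfies $\mathcal P(\mathbf x,X_3)=0$ by (9).

Suppose that $\mathcal P(\mathbf x_0,\cdot)\not\equiv0$. The Zariski closure of the frames then has a two-dimensional component lying over an irreducible curve in $S^2$. The set of all frames over this curve is an irreducible surface, so it equals that component. Let $\mathcal W'$ consist of the sheared waves with frames in it.

Let $R(\mathbf x,\xi)$ be polynomial in $\xi$ and vanish near $\mathbf x_0$ along each wave of $\mathcal W'$. Write $\nabla^hR$ and $\nabla^vR$ for its horizontal and vertical gradients. Differentiating along $X_1$ and $X_2$ gives
$$g(\nabla^hR+\kappa_i\nabla^vR,\ X_i)=0,\qquad i=1,2 .$$
By (4) and (8), $\kappa_i$ depends only on $(\mathbf x,X_3)$. After multiplication by $s$, these identities are polynomial in the frame, so they hold on the whole component. Rotating the frame about $X_3$ and subtracting yields $s\,\nabla^vR=0$.

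Apply this first to $R=\mathcal P$. By genericity, its rotational derivatives also vanish near $\mathbf x_0$ along the waves of $\mathcal W'$. By induction, all $\mathcal R\mathcal P$ vanish at a point of $S^2$, so $\mathcal P(\mathbf x_0,\cdot)\equiv0$. This is a contradiction. Hence $\mathcal P=0$ at all generic points of $O$, and by continuity on $O$.

Along a ray with $s\ne0$, the Schwarzian derivative of $\Lambda$ is
$$\frac{s''}{s}-\frac32\frac{s'^2}{s^2}-\frac{s^2}{2}.$$
The identity $\mathcal P=0$ says that it equals $2K$. Thus $\Lambda$ is a ratio of two solutions of $J''+KJ=0$. By (10), these solutions are the restrictions of forms to the ray. So $\Lambda$ is a projective parameter on the ray.

Pass to Minkowski coordinates with metric $\eta$, and let subscripts denote directional derivatives of $\Lambda$. We obtain
$$2\Lambda_v\Lambda_{vvv}=3\Lambda_{vv}^2\qquad\text{for all null }v .$$
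This is a polynomial identity modulo $\eta(v,v)$. On the hyperplane $\Lambda_v=0$, the quadratic form $\eta$ has rank at least two and is therefore square-free. It divides $\Lambda_{vv}^2$ there, so it divides $\Lambda_{vv}$. Consequently,
$$\partial^2\Lambda=-d\Lambda\otimes\zeta-\zeta\otimes d\Lambda+f\eta$$
for a unique, hence smooth, 1-form $\zeta$ and function $f$.

The vanishing of the Schwarzian becomes $\partial_v\zeta(v)+\zeta(v)^2=0$ for null $v$. That is,
$$\partial\zeta=-\zeta\otimes\zeta+\tilde f\eta+\varpi$$
with $\varpi$ skew. For null $v$ and $w\perp v$, substitute these two formulas into $\partial_w\Lambda_{vv}=\partial_v\Lambda_{vw}$. All terms cancel except
$$3\Lambda_v\,\varpi(v,w)=0 .$$
Every null vector is therefore an eigenvector of the skew map $\varpi$, so $\varpi=0$.

Write $\zeta=d\log B$. The Hessians of $B$ and of $A=\Lambda B$ are multiples of $\eta$, so both are positive forms. Lemma 4(b) gives $\langle A,B\rangle=0$.

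*Step 7. The list of media.*

In both Steps 5 and 6, the level sets of $\Lambda$ are zero sets of forms in a plane $\Pi=\operatorname{span}(A,B)$. Time translations permute these level sets, so $\Pi$ is invariant under $\partial_t$.

If $\nu=0$, each level set is preserved, and $\partial_t$ acts on $\Pi$ as a scalar. Its only real eigenspace in $\mathcal L$ of dimension greater than one is its kernel, which consists of the linear functions. This is Type I.

If $\nu>0$, the action is not scalar. Inspection of $\mathcal L$ leaves three possibilities:

1. $\Pi$ consists of functions of $t$ alone, so $\lambda$ is constant.
2. $K=0$ and $\Pi=\operatorname{span}(1,\,t+A_0)$ with $A_0$ linear, so $\ell=\nu A_0+\text{const}$.
3. $K=-1$ and $\Pi=\operatorname{span}(e^{\mp t},A_0)$ with $A_0>0$ linear, so $\lambda=A_0^{\pm\nu}$ after scaling $A_0$.

In Step 5 we have $|\nabla\ell|>\nu$. This excludes the first case and gives Type II or the first alternative of Type III.

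In Step 6 we have $A_tB-AB_t=\nu AB$, so $A,B$ are eigenvectors of $\partial_t$ whose eigenvalues differ by $\nu$. This requires $K=-1$. The pair $e^t,e^{-t}$ is not orthogonal, so one form is linear and $\nu=1$. This is the second alternative of Type III. ∎

## C Proof of Sufficiency

For constant $\nu$, let $F$ be the Faraday 2-form of a field. Maxwell's equations, including both divergence constraints, become
$$dF=0,\qquad d(\Lambda\,{*F})=0. \tag{13}$$
They depend only on $\Lambda$ and the conformal class of $\hat g$. By the local energy estimate, it suffices to approximate the Cauchy data $(F,\Lambda{*F})|_\Sigma$ in $L^2$ on a small spacelike piece $\Sigma$ through $(0,\mathbf x_0)$. These data are a pair of closed 2-forms.

**Proposition 5.** *Let $K,\nu$ be constant. Suppose that near $(0,\mathbf x_0)$, $\Lambda$ is a smooth function of a ratio $A/B$ of forms, with $d(A/B)$ spacelike. Then the medium is universal at $\mathbf x_0$.*

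*Proof. Step 1. Product structure.*

By (10), the vector field dual to $B\,dA-A\,dB$ is conformal Killing. Rescale $\hat g$ so that this field has unit length. It is then a unit, hypersurface-orthogonal Killing field, hence parallel.

The rescaled metric is therefore $d\rho^2+g_Y$ for a Lorentzian three-manifold $Y$, and $\Lambda=\Lambda(\rho)$. Since this product is conformally flat, $Y$ has constant curvature. Choose concentric totally geodesic spacelike discs $M\Subset M'\subset Y$ and intervals $I\Subset I'$, all small and centered at the given point. Put $\Sigma=I\times M$.

*Step 2. Exact neurons.*

Each geodesic of $M'$ lies in two totally geodesic null surfaces of $Y$, which are exchanged by reflection in $M'$. The geodesics perpendicular to a fixed diameter thus give a foliation by such surfaces, which we write as the level sets of a function $\phi$. By the implicit function theorem, these functions are defined on a common neighborhood of $\overline{M'}$ when $M'$ is small. We also use their images under the reflection and under isometries of the disc close to the identity.

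Let $r$ be oriented arc length along the geodesics, extended as a constant along the null generators. The level sets of $\phi$ are totally geodesic, so their induced degenerate metric is $dr^2$. Hence $d\rho,dr$ are orthonormal and orthogonal to the null covector $d\phi$. For $\alpha=\alpha(\rho,r)$, we obtain
$$F=\psi(\phi)\,d\phi\wedge d\alpha,\qquad *F=\pm\psi(\phi)\,d\phi\wedge(\alpha_\rho\,dr-\alpha_r\,d\rho).$$
This solves (13) for every $\psi$ if
$$\alpha=f(\rho)e^{mr},\qquad (\Lambda f')'+m^2\Lambda f=0,\qquad m\neq0 .$$
Then $\Lambda{*F}$ has the same form as $F$, with $f$ replaced by $\pm\Lambda f'/m$. The latter function ranges over all solutions of the same ordinary differential equation with $1/\Lambda$ in place of $\Lambda$.

Reflection in $M'$ preserves $F|_\Sigma$ and reverses $*F|_\Sigma$. Sums and differences therefore separate the two components of the Cauchy data. It suffices to approximate the first component, since the second is treated identically with $1/\Lambda$.

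*Step 3. Density.*

Let $w$ be an $L^2$ 1-form on $\Sigma$, extended by zero, such that $\int w\wedge F=0$ for all these neurons. Take $f$ to be a Dirichlet eigenfunction on $I'$, with eigenvalue $m^2>0$. Define a compactly supported distributional 1-form on $M'$ by
$$\beta=\int f(\rho)\,\iota_{\partial_\rho}dw\;d\rho .$$
Integration by parts gives $\int\beta\wedge e^{mr}\psi(\phi)\,d\phi=0$.

Average $\beta$ over isometries close to the identity, using a smooth kernel. The result is smooth and satisfies the same identities for the original foliations. Letting $\psi$ tend to a point mass, its integral with weight $e^{mr}$ vanishes along every oriented geodesic.

We use the following theorem of Salo and Uhlmann [11, Theorem 1.2]. On a simple surface, suppose that the geodesic transform with smooth attenuation $m$ vanishes on the sum of a smooth function $f_0$ and a smooth 1-form $\beta_0$. Then $f_0=m\varphi$ and $\beta_0=d\varphi$ for some smooth $\varphi$ vanishing on the boundary.

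The small disc $M'$ is simple, and here $f_0=0$ and $m\neq0$. So each average of $\beta$ vanishes, and therefore $\beta=0$.

Every test function on $I'$ has a Dirichlet eigenfunction expansion converging in $C^\infty$. Hence $\iota_{\partial_\rho}dw=0$. The closed form $dw$ is then independent of $\rho$, and it has compact support, so $dw=0$.

A closed 2-form near $\overline\Sigma$ is exact, so it is annihilated by $w$. The Hahn–Banach theorem completes the proof. ∎

For the layers of Section 4, $Y$ is Minkowski space and $I,M$ may be arbitrarily large. This proves the global assertion made there.

**Proposition 6.** *Let $K,\nu$ be constant, and let $\Lambda=A/B$ near $(0,\mathbf x_0)$ for positive orthogonal forms. Then the medium is universal at $\mathbf x_0$.*

*Proof. Step 1. Rescaling.*

Choose the origin and units so that $\mathbf x_0=0$ and $\varepsilon(0)=\mu(0)=1$. Lemma 4 gives waves indexed by $R=(R_1,R_2,R_3)\in SO(3)$. Normalize them so that $S_R(0)=0$ and $\mathbf p_R(0)=(R_1,R_2)$. Put
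$$S_R^\delta(\mathbf x)=\delta^{-1}S_R(\delta\mathbf x),\qquad \mathbf P_R^\delta(\mathbf x)=(\varepsilon\mathbf e_R,\mu\mathbf h_R)(\delta\mathbf x).$$
As $\delta\to0$, these converge smoothly to $S_R^0=R_3\cdot\mathbf x$ and $\mathbf P_R^0=(R_1,R_2)$.

Let $\mathbb B_a$ be the ball of radius $a$. Let $\mathcal H\subset L^2(\mathbb B_1;\mathbb R^6)$ consist of pairs of divergence-free fields. By (1), the rescaled Cauchy data $\mathbf P_R^\delta\psi(S_R^\delta)$ belong to $\mathcal H$. Denote their closed span by $\mathcal H_\delta$.

*Step 2. An approximate reconstruction formula.*

For real $\mathbf u\in C_c^\infty(\mathbb B_2;\mathbb R^6)$, define
$$T_\delta\mathbf u(\mathbf x)=\operatorname{Re}\int_{SO(3)}\int_0^\infty\!\!\int e^{i\tau(S_R^\delta(\mathbf x)-S_R^\delta(\mathbf x'))}\,\mathbf P_R^\delta(\mathbf x)\,\big(\mathbf P_R^0\cdot\mathbf u(\mathbf x')\big)\,d\mathbf x'\,\tau^2d\tau\,dR .$$
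The inner integral decays rapidly in $\tau$, so $T_\delta\mathbf u\in\mathcal H_\delta$.

For $\delta=0$, average $\mathbf P_R^0\otimes\mathbf P_R^0$ over frames with fixed $R_3=\omega$. Each diagonal block is half the projection onto $\omega^\perp$. The off-diagonal blocks are odd in $\omega$ and disappear on taking the real part. Hence $T_0$ is a positive multiple $c$ of the Leray projection on each component.

We claim that $T_\delta\to T_0$ in operator norm from $L^2(\mathbb B_2)$ to $L^2(\mathbb B_1)$. Use a partition of unity on $S^2$ to write $R=R(\omega,\vartheta)$ locally, where $\vartheta$ is the angle of rotation about $\omega$. The phase equals $(\mathbf x-\mathbf x')\cdot\xi$, with
$$\xi=\tau\int_0^1 dS_R^\delta\big(\mathbf x'+a(\mathbf x-\mathbf x')\big)\,da .$$
On each conic patch, the map $\tau\omega\mapsto\xi$ is homogeneous of degree one and converges smoothly to the identity. For small $\delta$ we can use it as a change of variables.

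After integration in $\vartheta$, the operator has the standard phase $(\mathbf x-\mathbf x')\cdot\xi$ and an amplitude homogeneous of degree zero in $\xi$. This amplitude converges to that of $T_0$ with all $(\mathbf x,\mathbf x')$-derivatives, uniformly in $\xi$. Cut off the difference in $(\mathbf x,\mathbf x')$ and expand it in a Fourier series. Each term is a Fourier multiplier between two modulations, and the sum of the multiplier norms tends to zero. Plancherel's theorem proves the claim.

*Step 3. Density.*

There is a bounded extension operator $\mathcal E$ from $\mathcal H$ to divergence-free pairs on $\mathbb R^3$ supported in $\mathbb B_2$. It is obtained by solving a Neumann problem in an annulus. If $\mathbf u\in\mathcal H$ is orthogonal to $\mathcal H_\delta$, then
$$0=\langle\mathbf u,T_\delta\mathcal E\mathbf u\rangle\ge\big(c-\|T_\delta-T_0\|\,\|\mathcal E\|\big)\|\mathbf u\|^2 .$$
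Thus $\mathcal H_\delta=\mathcal H$ for small $\delta$. ∎

## D Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Assume (iii), with smooth coefficients, and normalize $K\in\{0,\pm1\}$.

- In Type I, $d(A/B)$ is spatial. It is nonzero because a linear function is determined by its 1-jet at a point.
- In Type II, $\log\Lambda$ is a form with spacelike differential, and $1$ is a form.
- In Type III with $|dA|_g>A$, the function $\Lambda$ is a power of $A/e^{\mp t}$, whose differential is spacelike.

Proposition 5 applies in these three cases. In Type III with $\nu=1$, we have $\Lambda=A/e^{-t}$ or $\Lambda=e^t/A$, and Proposition 6 applies. So (iii) implies (ii), which implies (i). Appendix B proves the converse statement for smooth coefficients.

For analytic coefficients, the constancy of $K$ and $\nu$ extends to $\Omega$. Linear functions continue along paths, and so do the identities defining Types II and III. Their inequalities persist because $|dA|_g^2+KA^2$ is constant for linear $A$.

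In Type I, the identity $d\lambda\wedge(B\,dA-A\,dB)=0$ persists. Away from the axis $A=B=0$, it makes $\lambda$ locally a function of $A/B$ or $B/A$. Near a point of the axis, it makes $\lambda$ constant, since all planes of the pencil pass through that point. Thus (i) implies (iii). ∎

*Proof of Theorem 2.* Assume universality at every point. By Theorem 1, $K$ and $\nu$ are constant. Write $g=Q^{-2}|d\mathbf x|^2$. Constant curvature means that
$$Q=c_0+\mathbf c_1\cdot\mathbf x+c_2|\mathbf x|^2 .$$
So the coefficients are analytic, and $\lambda$ is proportional to $1/Q$.

If $Q$ is constant, only Type I is possible, and $\gamma=0$. Otherwise the level sets of $\lambda$ are parallel Euclidean planes or concentric Euclidean spheres. A level set is totally geodesic for $g$ only if $\partial_zQ=0$ in the first case, or $\partial_r(r/Q)=0$ in the second. Neither condition holds on an interval. This excludes Types I and II, so the medium is of Type III.

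If $c_2\ne0$, then after a translation $Q$ is proportional to $|r_0^2-r^2|$ with $r_0>0$. The radial linear functions are the multiples of $(r_0^2+r^2)/Q$. No power of such a function is proportional to $1/Q$.

Hence $Q=kz$ after a rigid motion. The linear functions depending only on $z$ are the multiples of $1/z$, so $\nu=k$. Conversely, this medium is of Type III, and the homogeneous lossless medium is of Type I. ∎

*Universality of the neurons (2).* Fix a point of the half-space. As $\mathbf c$ varies, $X_1$ takes every direction with positive vertical component. On the hemisphere centered at $\mathbf c$, the function $-S$ is a Busemann function with ideal point determined by $\omega$. As $\omega$ varies, $X_3$ therefore takes every direction perpendicular to $X_1$.

Up to the sign of $\mathbf p$, the frames of (2) are thus dense in $SO(3)$. These waves are sheared, because $s$ vanishes only for the upward vertical direction. By Lemma 4(b), they belong to the family used in Proposition 6. That family depends continuously on the frame, so the neurons (2) have the same closed span. ∎
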